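# When Does Full Robustness Require Heavy Tails? Exchangeable Models for a Scale Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A posterior is fully robust if the influence of outliers vanishes as they move to 0 or ∞. The known fully robust scale models have independent errors with very heavy tails. We ask whether such tails are needed when the errors are only exchangeable, as in hierarchical and nonparametric models.

We first consider regular models, in which the random error density stays controlled from above and below on some interval, whatever the value of one error. If a regular model rejects one outlier at all large sample sizes, then its marginal error density $f$ has $zf(z)$ slowly varying in the corresponding tail.

We then show that, without regularity, heavy tails are unnecessary. Let $f$ be any continuous positive density such that $zf(z)$ has monotonic tails, for instance a log-normal or a gamma. Then $f$ is the exact marginal of an exchangeable scale model in which $k$ fixed values reject $l$ small and $r$ large outliers, at any rates, whenever $k>\max(l,r)$. This holds for every prior with $\sigma\pi(\sigma)$ continuous, positive and bounded. With a log-normal marginal, all posterior moments are finite and robust, even under the prior $1/\sigma$. The construction is an existence proof. Heavy tails become necessary again, without regularity, if predictions must also be robust, or if a location parameter is added under the prior $1/\sigma$.

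**Keywords:** Bayesian robustness, conflicting information, exchangeability, hierarchical models, moment problem, slowly varying functions

## 1 Introduction

When some observations conflict with the others, a Bayesian model decides by itself how much weight they keep. It is a guiding principle of the subject that this decision is made by the tails of the densities, and that outliers are discarded only when those tails are heavy.

The question goes back to de Finetti (1961), who discussed both independent and exchangeable errors. The later theory concentrated on independence. Dawid (1973) and O'Hagan (1979) gave conditions for rejection with a location parameter, and O'Hagan showed that independent normal errors resist it. For a scale parameter, Andrade and O'Hagan (2006) obtained partial rejection from regularly varying tails. O'Hagan and Pericchi (2012) review this literature.

Desgagné (2013) obtained full rejection for a scale parameter, using log-exponentially varying densities. His densities are so heavy that the posterior has no moments unless a light-tailed source or a truncation is added. He suggested extending the theory to slowly varying functions and to posterior expectations. Similar tails give full robustness in location-scale and regression models (Desgagné 2015; Gagnon et al. 2020; Hamura et al. 2022).

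The results on necessity that we know concern independent errors or a specified family of mixtures (Gagnon and Hayashi 2023; Gagnon 2025; Hamura et al. 2025). Hamura et al. (2024) obtain robustness with lighter tails by using a contaminating density free of the parameters, but the result is no longer a scale model. It is thus natural to ask whether a richer scale model, with unknown shape, latent effects or a nonparametric error density, can be fully robust with ordinary tails. This paper answers that question.

In Section 2, we define exchangeable scale models and two subclasses, called stable and regular. The regular class contains independent models, contamination models with bounded contaminants, and Dirichlet process location mixtures.

In Section 3, we state the results. Theorem 1 shows that a fully robust stable model has at least polynomial tails, and that a fully robust regular model has slowly varying ones. Its proof recovers the tail from the behaviour at large sample sizes through a moment problem. Theorem 2 shows that every continuous positive density with monotonic tails, however light, is the marginal of some fully robust model. Theorem 3 shows that this possibility disappears for robust prediction, and for an unknown location under the prior $1/\sigma$.

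The model of Theorem 2 is built in Section 4. Section 5 compares several models for a combination of experts' opinions. Section 6 concludes, and Section 7 contains the proofs.

## 2 Exchangeable scale models

### 2.1 Definitions

Statements are made for the tail at $\infty$, with the changes for the tail at 0 in square brackets. Adding a scalar to a vector means adding it to every component.

**Definition 1** (Exchangeable scale model). *Let $\Lambda$ be the law of a random right-continuous probability density $h$ on $\mathbb R$, called the population. Given $h$, let $U_1,U_2,\ldots$ be independent with density $h$, and let $X_i=\sigma\exp(U_i)$. The joint densities of the errors,*
$$p_n(\mathbf u)=\int\prod_{i=1}^n h(u_i)\,\Lambda(dh),$$
*are assumed finite, continuous and strictly positive. We write $g=p_1$, and we call $f(z)=g(\log z)/z$, the density of $X_i/\sigma$, the marginal of the model.*

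The law $\Lambda$ depends neither on $\sigma$ nor on the sample size. The model is *independent* if $\Lambda$ is a point mass. Given $U_1=v$, the population has the law
$$\Lambda_v(dh)=h(v)\Lambda(dh)/g(v).$$

**Definition 2** (Stable and regular models). *The model is stable if, for some bounded open interval $I\neq\varnothing$,*
$$\lim_{\eta\to0}\ \sup_v\ \Lambda_v\big(\inf\nolimits_I h<\eta\big)=0. \tag{1}$$
*It is regular if in addition, for some $c>0$,*
$$\sup_v\int\exp\big(c\sup\nolimits_I h\big)\,\Lambda_v(dh)<\infty. \tag{2}$$

Stability says that a single error, however extreme, does not persuade us that ordinary errors have become impossible. Both conditions concern the height of the population on $I$ only. Since $\Lambda=\int\Lambda_v\,g(v)\,dv$, they also hold with $\Lambda$ in place of $\Lambda_v$.

**Definition 3** (Slow variation). *The function $zf(z)$ is slowly varying at $\infty[0]$ if $g(v-t)/g(v)\to1$ as $v\to\infty[-\infty]$, for every $t\in\mathbb R$.*

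### 2.2 Properties

Suppose that a continuous positive function $g$ satisfies the limit of Definition 3 at both ends. Potter's bounds (Bingham et al. 1987, Theorem 1.5.6), applied at each end, show that for every $\eta>0$ there is a constant $C$ with
$$C^{-1}e^{-\eta|t|}\le g(v-t)/g(v)\le Ce^{\eta|t|},\qquad v,t\in\mathbb R. \tag{3}$$
In particular, $f$ then has no moment of non-zero order.

**Proposition 1** (Regular models). *A model is regular in each of the following cases.*

i) *There are constants $0<c_1\le c_2$ such that $c_1\le h\le c_2$ on $I$ almost surely.*

ii) *$h(u)=\int K(u-a)P(da)$, where $K$ is a bounded, continuous, positive density and $P$ is a Dirichlet process.*

*Proof.* See Section 7.1.

Case i) includes the independent models. It also includes $h=(1-\alpha)h_0+\alpha h_1$, where $h_0$ is fixed, continuous and positive, and the pair $(\alpha,h_1)$ has any law with $\alpha$ bounded away from 1 and $h_1$ uniformly bounded on $I$.

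## 3 Resolution of conflicts in exchangeable scale models

### 3.1 The posterior and notation

Let $\theta=\log\sigma$ and $y_i=\log x_i$. A prior $\pi(\sigma)$ corresponds to the prior $\rho(\theta)=\sigma\pi(\sigma)$ for $\theta$. We assume throughout that $\rho$ is continuous, positive and bounded. This allows $\pi(\sigma)=1/\sigma$. The posterior is
$$\pi(\theta\mid\mathbf y)=\frac{\rho(\theta)p_n(\mathbf y-\theta)}{m(\mathbf y)},\qquad m(\mathbf y)=\int\rho(\theta)p_n(\mathbf y-\theta)\,d\theta .$$

As in Desgagné (2013), the sample $\mathbf x_n$ consists of $k$ fixed values $\mathbf x_k$, together with $l$ outliers tending to 0 and $r$ outliers tending to $\infty$. Let $\omega$ be the smallest value of $|\log x_i|$ among the outliers. The limit $\omega\to\infty$ leaves their relative rates free.

**Definition 4** (Full robustness). *A model is $(k,l,r)$-robust if the posteriors involved are proper and, for every $\mathbf x_k$ and every $\sigma>0$,*
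$$\pi(\sigma\mid\mathbf x_n)\to\pi(\sigma\mid\mathbf x_k)\quad\text{as }\omega\to\infty.$$
*It is fully robust if it is $(k,l,r)$-robust whenever $k>\max(l,r)$.*

Both posteriors are computed in the same model. By Scheffé's lemma, the convergence also holds in total variation.

The strict inequality cannot be relaxed under the prior $1/\sigma$. Indeed, consider the sample $(\mathbf x_k,c\,\mathbf x_k)$ with $c\to\infty$. By equivariance, a model that is both $(k,0,k)$- and $(k,k,0)$-robust would make both $\log\sigma$ and $\log(\sigma/c)$ bounded in posterior probability, which is impossible.

### 3.2 Resolution of conflicts

**Theorem 1** (Necessity of heavy tails).

a) *If a stable model is $(k,0,1)$-robust [$(k,1,0)$-robust] for one $k\ge1$, then there is a constant $C$ such that $zf(z)\ge\exp(-C|\log z|)$ for all large [small] $z$.*

b) *If a regular model is $(k,0,1)$-robust [$(k,1,0)$-robust] for all sufficiently large $k$, then $zf(z)$ is slowly varying at $\infty[0]$.*

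c) *Conversely, suppose that $zf(z)$ is slowly varying at 0 and $\infty$, and that $\int(\sigma^c+\sigma^{-c})\pi(\sigma)\,d\sigma<\infty$ for some $c>0$. Then the independent model with marginal $f$ is fully robust.*

*Proof.* See Section 7.2.

Part c) is the classical dominated convergence argument, in the manner of Dawid (1973). We include it because it makes b) exact. For priors as in c), the marginals of fully robust regular models are precisely those with $zf(z)$ slowly varying at both ends. This is the class suggested by Desgagné (2013), and no regular hierarchical structure can enlarge it.

Outside the stable class, the answer is entirely different. Let
$$L=\Big\{\lambda\in\mathbb R:\int_0^\infty z^{-\lambda}f(z)\,dz<\infty\Big\},$$
which is an interval containing 0.

**Theorem 2** (Full robustness with any tails). *Let $f$ be a continuous, strictly positive density on $(0,\infty)$ such that both tails of $zf(z)$ are monotonic. Let $N\ge1$ and $\varepsilon>0$. There is an exchangeable scale model with the following properties.*

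a) *Its marginal is exactly $f$. Given $\sigma$, the law of $(X_1,\ldots,X_N)$ is within $\varepsilon$ in total variation of its law in the independent model. The sequence $X_1,X_2,\ldots$ determines $\sigma$ almost surely.*

b) *It is fully robust for every prior of Section 3.1.*

c) *For every such prior, every $\lambda\in L$ and $k>\max(l,r)$,*
$$E(\sigma^\lambda\mid\mathbf x_n)\to E(\sigma^\lambda\mid\mathbf x_k)<\infty\quad\text{as }\omega\to\infty.$$

d) *Suppose that 0 is interior to $L$, and that the prior is $(1/\phi)\pi(\sigma/\phi)$ with $z\pi(z)$ slowly varying at 0 and $\infty$. Let $k>\max(l,r)$, and let $|\log\phi|\to\infty$ and $\omega\to\infty$ at any rates. Then the posterior density converges pointwise to the posterior given $\mathbf x_k$ under the prior $1/\sigma$. Its moments of every order interior to $L$ converge as well.*

*Proof.* See Section 7.5.

One model serves for all sample sizes and all these priors, and the fixed values may contain ties. On the logarithmic scale, Theorem 2 provides a location model that rejects outliers although each of its errors is exactly normal.

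### 3.3 Prediction, location and regression

Theorem 2 concerns inference about a scale parameter alone. Two stronger requirements bring heavy tails back, with no stability assumption. Write $m(a\mid\mathbf y)=m(\mathbf y,a)/m(\mathbf y)$ for the predictive density of a new log-observation.

For models with a location parameter, we take real errors $Z_i$ that are independent given a random density $F$. Their joint densities are defined as in Definition 1 and are assumed finite, continuous and positive. Their marginal density is again denoted by $f$.

**Theorem 3** (Two limits).

a) *Suppose that an exchangeable scale model is $(k+1,0,1)$-robust [$(k+1,1,0)$-robust] for some $k\ge1$. Suppose also that, for all $\mathbf y\in\mathbb R^k$ and $a,a'\in\mathbb R$,*
$$\frac{m(a\mid\mathbf y,v)}{m(a'\mid\mathbf y,v)}\to\frac{m(a\mid\mathbf y)}{m(a'\mid\mathbf y)}\quad\text{as }v\to\infty[-\infty]. \tag{4}$$
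*Then $\int z^\lambda f(z)\,dz=\infty$ for every $\lambda>0$ [$\lambda<0$].*

b) *Let $Y_i=\mu+\sigma Z_i$, with the prior $1/\sigma$ for $(\mu,\sigma)$, and let $k\ge2$. Suppose that, for almost all values of $Y_1,\ldots,Y_k$, the posterior density converges pointwise, as $Y_{k+1}\to\infty$, to the proper posterior given those values. Then $z^kf(z)\to\infty$ as $z\to\infty$.*

*Proof.* See Section 7.6.

Condition (4) is weak. It lets the outlier keep a share of the predictive mass, and asks only that the odds between ordinary values be unaffected. Part b) with $k=2$ says that rejecting one of three observations requires a tail heavier than the Cauchy.

The proof of Theorem 1 b) also applies to regression.

**Corollary 1** (Regression). *Let $Y_i=\mathbf a_i^\top\mathbf b+\sigma Z_i$, with fixed covariates $\mathbf a_i$ and a strictly positive prior density for $(\mathbf b,\sigma)$. Suppose that the laws of $F$ given $Z_1$ satisfy (1) and (2) on an interval whose closure lies in $(0,\infty)$. Suppose that, for all large $k$ and almost all values of $Y_1,\ldots,Y_k$, the posterior density converges pointwise, as $Y_{k+1}\to\infty$, to the proper posterior given those values. Then $zf(z)$ is slowly varying at $\infty$.*

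*Proof.* See Section 7.2.

## 4 A fully robust model with a prescribed marginal

The model mixes two kinds of populations. The ordinary ones have supports of uniformly bounded length, so they cannot produce a sample with a distant outlier. Such a sample must come from a rare step population, and its steps then record the sample almost exactly.

A step population is placed at a random offset from $\theta$, and under a flat prior the law of this offset becomes the posterior. We take this law to be, very nearly, the model's own posterior given the record with its most outlying value deleted. The step populations may be as rare as we please, so they impose nothing on the marginal.

Barron et al. (1999) used a prior on step densities that follow the data in their example of posterior inconsistency. Here a similar effect is used to obtain robustness.

### 4.1 Ordinary populations

Choose an integer $R\ge1$ and $\eta\in(0,1/2)$ such that $g$ is non-increasing on $[R,\infty)$, non-decreasing on $(-\infty,-R]$, and
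$$\Big((1-\eta)\int_{-R}^Rg\Big)^N\ge1-\varepsilon. \tag{5}$$
Note that $g$ is bounded and tends to 0 at $\pm\infty$.

Choose distinct numbers $\tau_a\in[1/2,1]$ for the integers $|a|>R$. For $a>R$, let $\Psi_a$ equal 0 on $(-\infty,a-\tau_a]$, equal 1 on $[a,\infty)$, and be linear in between. Put
$$G_a=\Psi_a\min\{g,g(a)\},\qquad g_a=G_a-G_{a+1}.$$
Then $g_a$ is continuous and non-negative, with support $[a-\tau_a,a+1]$. It satisfies $g_a\le g(a)$ and $\int g_a\ge g(a)/4$.

Define $G_a$ and $g_a$ for $a<-R$ by reflection, and put $g_0=g-G_{R+1}-G_{-R-1}$. This last function has support $[-R-1,R+1]$ and equals $g$ on $[-R,R]$. Thus $g=\sum_ag_a$, the sum is locally finite, and $\sup g_a\le H\int g_a$ for a constant $H$.

For a continuous function $\gamma$ with $1/2\le\gamma\le1$, give the weight $\int\gamma g_a$ to the population $\gamma g_a/\int\gamma g_a$. These populations contribute to the joint density the term
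$$p_{n,0}[\gamma](\mathbf u)=\sum_a\Big(\int\gamma g_a\Big)^{1-n}\prod_{i=1}^n\gamma(u_i)g_a(u_i)\ \le\ (2H)^{n-1}g(u_1). \tag{6}$$
This term is continuous, equals $\gamma g$ when $n=1$, and vanishes when the range of $\mathbf u$ exceeds $2R+2$.

### 4.2 Step populations

Fix a *level* $j\ge2$ and an integer $T=T_j\ge j$. For $\nu=1,\ldots,j$, divide $[0,j)$ into $T^{2\nu}$ equal intervals, closed on the left and open on the right, called *cells of order $\nu$*. These partitions are nested, and every cell has length at most $1/j$.

**Definition 5** (Pattern). *A pattern of level $j$ is a list $S=(C_1,\ldots,C_m)$ of $m$ cells, $1\le m\le j$, with repetitions allowed. If their orders are $\nu_1,\ldots,\nu_m$, its density and its weight are*
$$h_S=\frac1m\sum_{a=1}^m\frac{\mathbf 1_{C_a}}{|C_a|},\qquad c_S=\frac1{m!}\prod_{a=1}^mT^{-\nu_a^2-2}.$$
*Its record is the vector that lists, for each $a$ and with multiplicity $\nu_a$, the left endpoint of the cell of order 1 containing $C_a$.*

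The weights are chosen so that the order of a cell counts the tied observations that it contains.

**Proposition 2** (Recording). *Let $n\le j$ and $\mathbf u\in[0,j)^n$. Draw a pattern $S$ and a map $\alpha:\{1,\ldots,n\}\to\{1,\ldots,m\}$ with probability proportional to*
$$c_S\,m^{-n}\prod_{i=1}^n\mathbf 1_{C_{\alpha(i)}}(u_i)/|C_{\alpha(i)}|,$$
*so that $S$ has probability proportional to $c_S\prod_ih_S(u_i)$. Put $n_a=\#\alpha^{-1}(a)$. With probability at least $1-4(n+1)/T$, the following hold for every $a$:*

i) *$1\le\nu_a\le n_a$;*

ii) *$\nu_a=n_a$ if the values $u_i$ with $\alpha(i)=a$ are all equal.*

*Proof.* See Section 7.3.

By a *deletion* we mean removing from a vector an entry farthest from its lower median, taking the smallest such entry in case of a tie. The *trimmed record* $\mathbf s(S)$ is obtained from the record as follows. Make one deletion, unless there is only one entry. Then continue deleting until the vector belongs to
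$$K_j=\{\mathbf y\in[0,j]^n:\ 1\le n\le j-1,\ \max_iy_i-\min_iy_i\le j-2\}.$$

Let $\chi_j$ be the right-continuous function equal to $1$ on the left half and $-1$ on the right half of each cell of order $j$. For each pattern choose a continuous strictly increasing function $\kappa_S:\mathbb R\to(0,1/T_j)$. We take their ranges inside pairwise disjoint compact subintervals of $(0,1)$, over all patterns of all levels. This can be done level by level, since each level has finitely many patterns.

The step population with pattern $S$ and offset $\xi$ is
$$h_{S,\xi}(u)=h_S(u+\xi)\{1+\kappa_S(\xi)\chi_j(u+\xi)\}.$$
It is a probability density. The factor in braces serves only to make $\sigma$ identifiable.

Give $S$ the weight $c_S$, and let $\xi$ have a continuous, compactly supported density $q_S$ that is positive on $[0,j]$. Level $j$ then contributes
$$p_{n,j}(\mathbf u)=\sum_Sc_S\int\prod_{i=1}^nh_{S,\xi}(u_i)\,q_S(\xi)\,d\xi. \tag{7}$$
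This function is bounded and compactly supported, and it is continuous by dominated convergence.

### 4.3 Choice of the offsets and of the weights

Given positive numbers $\varepsilon_2,\ldots,\varepsilon_j$, define the densities at stage $j$ by
$$\gamma_j=1-\sum_{i=2}^j\varepsilon_i\,p_{1,i}/g,\qquad p_n^{(j)}=p_{n,0}[\gamma_j]+\sum_{i=2}^j\varepsilon_i\,p_{n,i}.$$
Thus $p_1^{(j)}=g$ at every stage. Let $Q_j(\theta\mid\mathbf y)\propto p_n^{(j)}(\mathbf y-\theta)$ be the corresponding posterior under the flat prior.

Choose compact intervals $L_j$ that contain 0 and increase to $L$, and put
$$\|\varphi\|_\lambda=\sup_\theta|\varphi(\theta)|+\int(1+e^{\lambda\theta})|\varphi(\theta)|\,d\theta .$$

At each level we require
$$\varepsilon_j\,p_{n,j}(\mathbf u)\le2^{-j}\eta\,g(u_1)\qquad\text{for all }n\le j\text{ and all }\mathbf u. \tag{8}$$
At level 2, take $T_2=2$, any densities $q_S$ as in Section 4.2, and any $\varepsilon_2>0$ satisfying (8). For $j\ge3$, make the following choices in order.

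i) Let $B_j=\sup\{\|Q_{j-1}(\cdot\mid\mathbf y)\|_\lambda:\mathbf y\in K_j,\ \lambda\in L_j\}$. Choose an integer $T_j\ge(B_j+1)e^{j^2}$.

ii) For each pattern of level $j$, choose $q_S$ such that $\|q_S-Q_{j-1}(\cdot\mid\mathbf s(S))\|_\lambda\le e^{-j^2}$ for all $\lambda\in L_j$.

iii) Choose $\varepsilon_j>0$ such that (8) holds and $\|Q_j(\cdot\mid\mathbf y)-Q_{j-1}(\cdot\mid\mathbf y)\|_\lambda\le e^{-j^2}$ for all $\mathbf y\in K_j$ and $\lambda\in L_j$.

The final model uses all the levels, together with the ordinary populations for $\gamma=\lim\gamma_j$. Let $Q(\theta\mid\mathbf y)$ be its posterior under the flat prior.

**Proposition 3** (The final model). *These choices are possible. They define an exchangeable scale model with marginal $f$, such that $p_n(\mathbf u)\le C_ng(u_1)$ for constants $C_n$. For every pattern of level $j\ge3$ and every $\lambda\in L_j$,*
$$\|q_S-Q(\cdot\mid\mathbf s(S))\|_\lambda\le3e^{-j^2},\qquad\|q_S\|_\lambda\le T_je^{-j^2}. \tag{9}$$

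*Proof.* See Section 7.4.

## 5 Example

Desgagné (2013) combines five experts' predictions of a volatility. Three of them agree, one is small and one is large, so that $k=3$ and $l=r=1$. Suppose here that the experts have a common error law and that the prior is $1/\sigma$. We let the two conflicting predictions move away and compare four models.

With independent log-normal errors, the posterior of $\log\sigma$ is normal and is centred at the mean of the five log-predictions. All moments exist, but nothing is rejected.

With a Dirichlet process location mixture of normals for the log-errors, and a normal base measure, the marginal is still log-normal. Each outlier can now form a cluster of its own. Nevertheless, Proposition 1 and Theorem 1 a) show that this model fails to reject even a single outlier, for every $k$.

With independent log-Student errors, both outliers are rejected (Desgagné 2013), but $E(\sigma^\lambda\mid\mathbf x_n)=\infty$ for all $\lambda\ne0$. By Theorem 1 b) and (3), every fully robust independent model has this defect under the prior $1/\sigma$.

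With the model of Theorem 2 and a log-normal $f$, each expert has exactly the error law of the first model. Both outliers are rejected. Since $L=\mathbb R$, the posterior mean, the variance and all other moments converge to their finite values given the three concordant experts. The cost is in prediction: by Theorem 3 a), the model cannot satisfy (4).

## 6 Conclusion

The necessity of heavy tails for full robustness depends on the class of models considered. In regular exchangeable models, slow variation is necessary, and it is sufficient for priors with a finite moment of some positive and some negative order. Among all exchangeable models, every continuous positive marginal with monotonic tails is compatible with full robustness and with robust posterior moments of all orders in $L$.

A fully robust model whose marginal is lighter than every power must be unstable, and its predictions cannot be robust. It disregards an outlier as evidence about $\sigma$, while remaining affected by it as evidence about the population.

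The model of Section 4 establishes what is possible and is not proposed for computation. Like the theorem of Desgagné (2013), it gives no guarantee at a specified finite distance. It would be useful to find simpler models with the same behaviour. We also do not know whether stability alone, without (2), forces slow variation.

## 7 Proofs

### 7.1 Proof of Proposition 1

Case i) follows because each $\Lambda_v$ is absolutely continuous with respect to $\Lambda$.

In case ii), $h\le\sup K$, which gives (2). Condition on $U_1=v$ and on the latent location $a$ of this error. By conjugacy (Ferguson 1973), $P$ then has the law of $(1-W)P'+W\delta_a$. Here $P'$ has the prior law of $P$, and $W$ is an independent $\mathrm{Beta}(1,M)$ variable, where $M$ is the total mass of the base measure. Hence $\inf_Ih$ is stochastically at least
$$(1-W)\inf_{u\in I}\int K(u-a')P'(da').$$
This variable is strictly positive, and its law involves neither $a$ nor $v$. This gives (1). □

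### 7.2 Proofs of Theorem 1 and Corollary 1

We treat $v\to\infty$, the other tail being symmetric. Put $p_k^v(\mathbf y)=\int\prod_ih(y_i)\,\Lambda_v(dh)$. Then $p_{k+1}(\mathbf y,v)=g(v)p_k^v(\mathbf y)$ and $\int p_k^v\le1$. We have
$$\frac{\pi(\theta\mid\mathbf y,v)}{\pi(\theta\mid\mathbf y)}=\frac{p_{k+1}(\mathbf y-\theta,v-\theta)}{p_k(\mathbf y-\theta)\,m(v\mid\mathbf y)}. \tag{10}$$
If the model is $(k,0,1)$-robust, this ratio tends to 1. Comparing $\theta=0$ with $\theta=t$ gives
$$g(v)\,p_k^v(\mathbf y)\,p_k(\mathbf y-t)\ \sim\ g(v-t)\,p_k^{v-t}(\mathbf y-t)\,p_k(\mathbf y), \tag{11}$$
where $\sim$ means that the ratio of the two sides tends to 1.

Fix $t$ with $0<|t|<|I|$, and let $J=I\cap(I+t)$. Both $J$ and $J-t$ lie in $I$.

**Proof of result a).** By (1), there is $c_0>0$ such that $p_k^v\ge c_0$ on $J^k$ for all $v$. Suppose that $g(v)/g(v-t)\to\infty$ along a sequence. Then (11) gives $p_k^{v-t}(\mathbf y-t)\to\infty$ on $J^k$. By Fatou's lemma, this contradicts $\int p_k^{v-t}\le1$.

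Taking $t<0$, we obtain $g(v+|t|)\ge c_1g(v)$ for some $c_1>0$ and all large $v$. Iterate this inequality from a compact interval of length $|t|$, on which $g$ is bounded below. This gives $g(v)\ge e^{-Cv}$ for large $v$.

**Proof of result b).** Take any sequence $v\to\infty$ along which
$$\alpha_v=\frac{g(v)}{g(v)+g(v-t)}$$
converges, and call the limit $\alpha$. We show that $\alpha=1/2$.

Let $h\sim\Lambda_v$, $\tilde h\sim\Lambda_{v-t}$ and $h'\sim\Lambda$ be independent, and define the overlaps
$$V_v=\int_Jh(y)h'(y-t)\,dy,\qquad\tilde V_v=\int_J\tilde h(y-t)h'(y)\,dy.$$
Divide both sides of (11) by $g(v)+g(v-t)$. By (2), the two resulting functions are bounded on $J^k$, uniformly in $v$. Their ratio tends to 1, so their difference tends to 0. Integrating over $J^k$, by dominated convergence and Fubini's theorem,
$$\alpha_vE(V_v^k)-(1-\alpha_v)E(\tilde V_v^k)\to0\qquad\text{for every }k\ge k_0, \tag{12}$$
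where $k_0$ is the size from which robustness is assumed.

Both overlaps are at most $\sup_Ih'$, so they have a uniformly bounded exponential moment. Along a subsequence they converge in law, and with all their moments, to variables $V$ and $\tilde V$ that have a finite exponential moment. Moreover $V_v\ge|J|\inf_Ih\,\inf_Ih'$, and similarly for $\tilde V_v$. Condition (1) therefore gives $V>0$ and $\tilde V>0$ almost surely.

By (12), the finite measures
$$\alpha\,x^{k_0}\Pr(V\in dx)\qquad\text{and}\qquad(1-\alpha)\,x^{k_0}\Pr(\tilde V\in dx)$$
have the same moments of all orders $0,1,2,\ldots$. They have a finite exponential moment, so they are equal. Dividing by $x^{k_0}$ and integrating over $(0,\infty)$ gives $\alpha=1-\alpha$.

Hence $g(v-t)/g(v)\to1$ for $|t|<|I|$. Every real $t$ is a finite sum of such shifts, which proves b).

**Proof of result c).** By (3) and integrability, $g$ is bounded. Let $v_1,\ldots,v_s$ be the logarithms of the outliers. The product $\prod_ig(v_i-\theta)/g(v_i)$ tends to 1, and by (3) it is at most $Ce^{c|\theta|}$. This bound is integrable against $\rho(\theta)\prod_{i\le k}g(y_i-\theta)$. Dominated convergence applies to the normalizing constant, and the result follows. □

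**Proof of Corollary 1.** Put $h(u)=e^uF(e^u)$ and $g(u)=e^uf(e^u)$. For positive observations, compare the posterior ratios at $(\mathbf b,\sigma)=(\mathbf 0,1)$ and $(\mathbf 0,e^t)$. This gives (11) for almost all $\mathbf y$. The proof of b) uses only this relation, the inequality $\int h\le1$, and conditions (1) and (2) for $\Lambda_v$ and $\Lambda$. These conditions hold on the logarithmic image of the given interval. □

### 7.3 Proof of Proposition 2

Condition on the partition of $\{1,\ldots,n\}$ induced by $\alpha$, and let $d$ be its number of blocks. For a block $B$, let $\nu(B)$ be the largest order of a cell containing all the $u_i$, $i\in B$. There is exactly one such cell of each order $\nu\le\nu(B)$.

For a given $m$, there are $m!/(m-d)!$ maps that induce the partition. Summing over the order and the position of an unused cell gives the factor
$$A=\sum_{\nu=1}^jT^{2\nu}T^{-\nu^2-2}=T^{-1}\sum_{\nu=1}^jT^{-(\nu-1)^2}\le2/T\le1.$$
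A cell of order $\nu$ used by the block $B$ gives the factor
$$T^{-\nu^2-2}(T^{2\nu}/j)^{|B|}=j^{-|B|}\,T^{|B|^2-2}\,T^{-(\nu-|B|)^2}.$$

It follows that, given the partition, $m$ and the orders of the used cells are independent. The law of $m$ is proportional to $m^{-n}A^{m-d}/(m-d)!$ on $d\le m\le j$. An unused cell therefore occurs with probability at most $e^A-1\le4/T$.

The order attached to $B$ has law proportional to $T^{-(\nu-|B|)^2}$ on $1\le\nu\le\nu(B)$. There are two cases.

- If $\nu(B)\ge|B|$, the order differs from $|B|$ with probability at most $2\sum_{i\ge1}T^{-i^2}\le4/T$.
- If $\nu(B)<|B|$, then i) holds automatically for this cell. The values in $B$ are not all equal, since otherwise $\nu(B)=j\ge|B|$. So ii) is vacuous.

There are at most $n$ blocks, and a union bound completes the proof. □

### 7.4 Proof of Proposition 3

Inequality (8) holds for small $\varepsilon_j$, because $p_{n,j}$ is bounded with compact support while $g$ is continuous and positive. It implies that $1-\eta\le\gamma_j\le1$ and that $\gamma_j$ converges uniformly.

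Suppose that stage $j-1$ has been built. By (6) and compact support, $p_n^{(j-1)}(\mathbf u)\le Cg(u_1)$ for $n\le j$. The norms $\|g(y_1-\cdot)\|_\lambda$ are bounded for $y_1\in[0,j]$ and $\lambda\in L_j$.

The normalizing constant of $Q_{j-1}$ is bounded below on $K_j$. Indeed, for $\mathbf y\in K_j$, the set of $\beta$ such that $\mathbf y-\beta\in[0,j-1)^n$ has measure at least 1. For each such $\beta$, the cells of order 1 containing the $y_i-\beta$ form a pattern of level $j-1$. The quantity $c_S\prod_ih_S(y_i-\beta)$ for this pattern is bounded below, and the factors $1+\kappa_S\chi_{j-1}$ are at least $1/2$. Substituting $\beta=\theta-\xi$ in (7) and integrating over $\theta$ gives the lower bound. Hence $B_j<\infty$, and choice i) is possible.

The density $Q_{j-1}(\cdot\mid\mathbf s(S))$ is continuous, vanishes at infinity, and has finite norm at both endpoints of $L_j$. Multiply it by a wide continuous cutoff, add a small compactly supported continuous function that is positive on $[0,j]$, and renormalize. This gives choice ii).

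As $\varepsilon_j\to0$, we have $\gamma_j/\gamma_{j-1}\to1$ uniformly. Hence $|p_n^{(j)}(\mathbf u)-p_n^{(j-1)}(\mathbf u)|=o(1)\,g(u_1)$ uniformly in $\mathbf u$, for $n\le j$. Together with the preceding bounds, this gives choice iii).

The final densities are
$$p_n=p_{n,0}[\gamma]+\sum_{j\ge2}\varepsilon_j\,p_{n,j}.$$
They come from a mixing measure on probability densities, and $p_1=g$. So this measure has total mass 1. By (6) and (8), the series converges uniformly, $p_n$ is continuous, and $p_n$ and all the $p_n^{(j)}$ are bounded by $C_ng(u_1)$.

For fixed $\mathbf u$ and large $j$, the vector $\mathbf u+\xi$ lies in $[0,j)^n$ for all $\xi$ near $j/2$, where every $q_S$ is positive. Thus $p_{n,j}(\mathbf u)>0$, and $p_n$ is strictly positive.

Finally, $Q_j\to Q$ pointwise by dominated convergence. The sets $K_j$ and $L_j$ increase, so choices ii) and iii) and Fatou's lemma give
$$\|q_S-Q(\cdot\mid\mathbf s(S))\|_\lambda\le e^{-j^2}+\sum_{i\ge j}e^{-i^2}\le3e^{-j^2}.$$
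Also $\|q_S\|_\lambda\le B_j+1\le T_je^{-j^2}$. □

### 7.5 Proof of Theorem 2

We first prove convergence under the flat prior.

**Lemma 1.** *Let $\mathbf y\in\mathbb R^k$ and $\lambda\in L$. Let $\mathbf v$ have fewer than $k$ entries of each sign, all of absolute value at least $\omega$. Then, uniformly in such $\mathbf v$,*
$$\|Q(\cdot\mid\mathbf y,\mathbf v)-Q(\cdot\mid\mathbf y)\|_\lambda\to0\quad\text{as }\omega\to\infty.$$

*Proof.* Let $D_s(\delta,\omega)$ be the supremum of $\|Q(\cdot\mid\mathbf y',\mathbf v)-Q(\cdot\mid\mathbf y)\|_\lambda$ over the following pairs:

- $\mathbf v$ is as in the statement and has at most $s$ entries;
- $\max_i|y_i'-y_i|\le\delta$, and $y_i'=y_{i'}'$ whenever $y_i=y_{i'}$.

We show by induction on $s$ that $D_s(\delta,\omega)\to0$ as $\delta\to0$ and $\omega\to\infty$. The case $s=2k-2$ gives the lemma.

*The case $s=0$.* The function $p_k$ is continuous, and $p_k(\mathbf y'-\theta)\le C_kg(y_1'-\theta)$. Since $g$ vanishes at infinity, $p_k(\mathbf y'-\cdot)\to p_k(\mathbf y-\cdot)$ uniformly as $\mathbf y'\to\mathbf y$. The integrals of the majorants against $1+e^{\lambda\theta}$ converge. The generalized dominated convergence theorem then gives convergence in $\|\cdot\|_\lambda$, and normalization preserves it.

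*The posterior as a mixture.* Let $s\ge1$. Let $\mathbf w=(\mathbf y',\mathbf v)$ have $n$ entries, with $\mathbf v$ non-empty and $\delta\le1$. The range of $\mathbf w$ is at least $\Delta=\omega-|y_1|-1$. For large $\omega$, the ordinary populations therefore contribute nothing to $p_n(\mathbf w-\theta)$, and only the levels $j>\Delta$ contribute. We may assume that all these levels satisfy $j\ge\max(n+1,3)$ and $\lambda\in L_j$.

Substitute $\beta=\theta-\xi$ in (7). Since $\kappa_S<1/\Delta$ at these levels, we obtain, uniformly in $\theta$,
$$Q(\theta\mid\mathbf w)=\{1+O(1/\Delta)\}\,\bar Q(\theta),\qquad\bar Q(\theta)=E\{q_S(\theta-\beta)\}. \tag{13}$$
Here $(j,\beta,S)$ is random, with law proportional to
$$\varepsilon_j\,c_S\prod_{i=1}^nh_S(w_i-\beta)\,d\beta .$$

Condition on $(j,\beta)$. Then $\mathbf w-\beta\in[0,j)^n$, so $|\beta|\le j+|y_1|+1$. The conditional law of $S$ is that of Proposition 2 with $\mathbf u=\mathbf w-\beta$. Call the event described there the good event.

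*The record on the good event.* Take $\delta$ small and $\omega$ large. Distinct entries of $\mathbf y'$ are then more than $1/j$ apart, and more than $1/j$ from every outlier. A cell that receives an entry of $\mathbf y'$ thus receives only copies of that entry, and by ii) its order is the number of copies received. By i), every other cell receives outliers, and its order is at most their number.

Consequently, the record shifted by $\beta$ consists of all $k$ entries of $\mathbf y'$ and a non-empty subcollection of the outliers, each rounded down by at most $1/j$. Tied entries are rounded to the same value.

*Trimming.* In any vector made of these $k$ central entries and fewer than $k$ outliers on each side, the lower median is a central entry. For large $\omega$, a deletion therefore removes an outlier as long as one remains. The central entries alone satisfy the bounds on length and range that define $K_j$. So trimming removes at least one outlier and no central entry.

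Thus $\mathbf s(S)+\beta$ is, up to order, one of the vectors in the definition of $D_{s-1}(\delta+1/\Delta,\omega-1)$. We have $Q(\theta-\beta\mid\mathbf s)=Q(\theta\mid\mathbf s+\beta)$ and $\|\varphi(\cdot-\beta)\|_\lambda\le e^{|\lambda\beta|}\|\varphi\|_\lambda$. By (9), on the good event,
$$\|q_S(\cdot-\beta)-Q(\cdot\mid\mathbf y)\|_\lambda\le3e^{|\lambda\beta|-j^2}+D_{s-1}(\delta+1/\Delta,\omega-1).$$

*The remaining event.* By Proposition 2, (9) and $T_j\ge e^{j^2}$, the complement of the good event contributes to the conditional expectation of this norm at most
$$4(n+1)\,e^{-j^2}\big\{e^{|\lambda\beta|}+\|Q(\cdot\mid\mathbf y)\|_\lambda\big\}.$$

Since $|\beta|\le j+|y_1|+1$ and $j>\Delta$, the terms containing $e^{-j^2}$ tend to 0 as $\omega\to\infty$, uniformly in $(j,\beta)$. Averaging over $(j,\beta)$ gives
$$\|\bar Q-Q(\cdot\mid\mathbf y)\|_\lambda\le D_{s-1}(\delta+1/\Delta,\omega-1)+o(1),$$
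uniformly in $\mathbf w$. The right side tends to 0 by the induction hypothesis. In particular $\|\bar Q\|_\lambda$ stays bounded, and (13) completes the induction. □

**Proof of result a).** The marginal is $f$ by Proposition 3. Both $p_N(\mathbf u)$ and $\prod_ig(u_i)$ are at least $\prod_i\gamma(u_i)g_0(u_i)$. By (5), this function has integral at least $1-\varepsilon$, which gives the bound in total variation.

By the Glivenko–Cantelli theorem, the infinite sequence almost surely determines the shifted population $h(\cdot-\theta)$. There are two cases.

- If it is continuous, it is an ordinary population. The length of its support identifies $a$, and the position of its support then gives $\theta$.
- If it is a step function, its first two steps have heights in the ratio $(1+\kappa_S(\xi))/(1-\kappa_S(\xi))$. This identifies the level, $S$ and $\xi$. The position of its support again gives $\theta$.

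**Proof of results b) and c).** The posterior is $\rho Q/\int\rho Q$, where $\rho$ is bounded and positive. Lemma 1 gives the pointwise convergence of $\rho Q$. It also gives the convergence of $\int\rho Q$ to a positive limit, and that of $\int e^{\lambda\theta}\rho Q$ to a finite limit.

**Proof of result d).** The posterior is proportional to $\rho_\phi(\theta)Q(\theta\mid\mathbf y,\mathbf v)$, where
$$\rho_\phi(\theta)=\rho(\theta-\log\phi)/\rho(-\log\phi)\to1.$$
Let $\lambda$ be interior to $L$, and choose $c>0$ with $\lambda\pm c\in L$. By (3) applied to $\rho$, we have $\rho_\phi(\theta)\le C(e^{c\theta}+e^{-c\theta})$. Lemma 1 at $\lambda\pm c$ gives
$$\int e^{\lambda\theta}\rho_\phi(\theta)\,|Q(\theta\mid\mathbf y,\mathbf v)-Q(\theta\mid\mathbf y)|\,d\theta\to0.$$
By dominated convergence,
$$\int e^{\lambda\theta}\rho_\phi(\theta)Q(\theta\mid\mathbf y)\,d\theta\to\int e^{\lambda\theta}Q(\theta\mid\mathbf y)\,d\theta.$$
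The case $\lambda=0$ shows that the normalizing constant tends to 1, and both assertions follow. □

### 7.6 Proof of Theorem 3

**Proof of result a).** Since $m$ is symmetric in its arguments, (4) says that $m(v\mid\mathbf y,a)\sim m(v\mid\mathbf y,a')$. Changing one coordinate at a time, we obtain
$$m(v\mid\mathbf w)\sim m(v\mid\mathbf w')\qquad\text{for all }\mathbf w,\mathbf w'\in\mathbb R^{k+1}.$$

Let $p(v\mid\mathbf w)=p_{k+2}(\mathbf w,v)/p_{k+1}(\mathbf w)$. Apply (10) first to the data $\mathbf w$ at $\theta=0$, and then to the data $\mathbf w+t$ at $\theta=t$. This gives
$$p(v\mid\mathbf w)\sim m(v\mid\mathbf w)\sim m(v\mid\mathbf w+t)\sim p(v-t\mid\mathbf w).$$
The continuous positive density $p(\cdot\mid\mathbf w)$ therefore decays more slowly than every exponential at $\infty[-\infty]$. Thus $\int e^{\lambda v}p(v\mid\mathbf w)\,dv=\infty$ for every $\mathbf w$ and every $\lambda>0$ [$\lambda<0$]. Integrating against $p_{k+1}(\mathbf w)$ proves the result.

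**Proof of result b).** Let $P_n$ be the joint density of $n$ errors. The normalizing constant for the data $(\mathbf y,z)$ is
$$M(\mathbf y,z)=\iint\sigma^{-k-2}P_{k+1}\Big(\frac{\mathbf y-\mu}{\sigma},\frac{z-\mu}{\sigma}\Big)\,d\mu\,d\sigma .$$
On the region $0\le\mu\le z\le\sigma\le2z$, the argument of $P_{k+1}$ stays in a fixed compact set as $z\to\infty$. This region has area $z^2$, so it contributes at least $cz^{-k}$ to $M(\mathbf y,z)$, for some $c>0$. By Scheffé's lemma, its posterior probability tends to 0. Hence $z^kM(\mathbf y,z)\to\infty$.

Convergence at $(\mu,\sigma)=(0,1)$ says that $P_{k+1}(\mathbf y,z)/M(\mathbf y,z)$ has a positive limit. Thus $z^kP_{k+1}(\mathbf y,z)\to\infty$ for almost all $\mathbf y$. Since $f(z)=\int P_{k+1}(\mathbf y,z)\,d\mathbf y$, Fatou's lemma gives $z^kf(z)\to\infty$. □
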